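# Neither Alone: Competition, Regulation, and Error Inequality When Groups Are Unobserved

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elzayn and Fish showed that a firm which pays for its training data serves a minority with larger errors, that competition does not help under two demand models, and that a regulator can help by constraining each group's error. We determine what markets and regulators can achieve when they see which answers were wrong, but not who belongs to which group.

Consider $N$ consumers, a noisy prediction task, and a target error gap $\Delta$ that is more equal than a monopolist would choose. Any regulation of a monopolist needs on the order of $1/(\Delta^2\log N)$ outcomes *from individual consumers*. With fewer, the firm can forge the record of a fairer firm. The same order is needed by any number of competing firms, under any consumer behavior or liability rule that never rewards a mistake. We find the exact leading constant in both cases. A regulator with two firms needs only about $1/(\Delta^2\sqrt N)$ outcomes per consumer, and three suffice in a large enough market. Competition and regulation together can therefore enforce near-equality where neither can improve on the monopoly ratio.

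## KEYWORDS

algorithmic fairness, data markets, learning theory, industrial organization, auditing, moral hazard

## 1 INTRODUCTION

Accuracy costs money, and a small group repays less of the expense. Elzayn and Fish [6] turned this observation into a formula. Suppose that excess error $\varepsilon_g$ on group $g$ costs $\gamma_g/\varepsilon_g^q$, and that groups $A$ and $B$ have sizes $\mu_A>\mu_B$ and the same linear demand. A monopolist then chooses

$$\frac{\varepsilon_B}{\varepsilon_A}=r_M:=\left(\frac{\mu_A\gamma_B}{\mu_B\gamma_A}\right)^{1/(q+1)}. \tag{1}$$

Their three models of competition respectively preserve this ratio, worsen it, and remove its dependence on group size. They conclude that policy may be required, and study constraints on the groups' errors.

Both remedies presume that someone outside the firm knows those errors. Think of a transcription service. The firm recognizes each user's dialect and learns from corrections which transcripts were wrong. A user only experiences successes and failures. A regulator may collect all of these outcomes and still have no demographic labels. Can any arrangement built on such evidence overturn (1)?

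We answer this by optimizing over all rules that turn outcomes into revenue. Fix a target with gap $\Delta=\varepsilon_B-\varepsilon_A>0$. Let $\Lambda>1$ be the factor by which a firm must value accuracy for a minority consumer over accuracy for a majority consumer in order to choose it. In the model above, a target ratio $r$ has $\Lambda=(r_M/r)^{q+1}$. Let $\sigma^2$ be the variance of an outcome at the Bayes error. When revenues are a bounded multiple of the data bill, the number $n$ of outcomes needed per consumer is asymptotically as follows.

| Setting | Outcomes per consumer | Results |
|---|---|---|
| One firm, arbitrary regulation | $\dfrac{\sigma^2x^2}{2\Delta^2\log N}$, where $(1+x)e^x=\Lambda$ | 4.1, 6.1(b) |
| Any fixed number of firms, mistakes never rewarded | $\dfrac{\sigma^2x^2}{2\Delta^2\log N}$, where $e^x=\Lambda$ | 5.1, 6.1(a) |
| Two firms and a regulator | any $n\ge3$ with $n\gg\dfrac1{\Delta^2\sqrt N}$ | 6.3, 6.5 |

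The first two rows are sharp thresholds, and the third has the right order. The lower bounds for several firms concern equilibria in which firms do not deliberately degrade their answers. All results allow general convex data costs, so data on one group may help the other.

Section 3 gives the model. Section 4 shows how a monopolist can neglect the minority while reproducing nearly the entire distribution of evidence that a fairer firm would generate. Section 5 shows that (1) holds for every monotone market with short individual records. Section 6 constructs optimal audits for one firm, and then shows how a second firm defeats the forgery. Section 7 discusses the assumptions.

## 2 RELATED WORK

The closest work is [6], from which we take the question and the benchmark costs. Chaintreau, Maio and Ziani [1] study balance requirements in a market for training data. Luan, Singh and Dai [16] study how physician liability affects an upstream firm's choice of group accuracies. Gradwohl, Shapira and Tennenholtz [11] show that individually fair competitors can be jointly unfair, and Jagadeesan et al. [13] show that better representations can lower welfare under competition. These papers analyze specified markets or interventions. Our lower bounds range over all institutions with given information.

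Hashimoto et al. [12] protect unobserved groups through the training objective, and Diana et al. [4] do so through learned proxies. Both assume a learner who wants to be fair. Work on manipulated audits considers a firm that selects misleading samples [8], or shows the auditor different behavior from what it deploys [9, 21, 22]. Our regulator sees every deployed outcome and lacks only the labels.

Several ideas in our proofs have earlier sources. Rahman [18] relates enforceability to the detectability of deviations. Penalties on tail events go back to Mirrlees [17], and the scale $\sqrt{2\log N}$ is familiar from mixture detection [5]. Our monotone audit induces the exponential objective of tilted risk minimization [15]. Section 5 uses Russo's differentiation formula [19] and exponential tilting. Disciplining one agent with another's output is the idea behind yardstick competition [20] and peer prediction [2], and the covariance identity in Section 6.2 is classical in latent class analysis [14]. To our knowledge, the online forgery, the two sharp thresholds, and the separation between one firm and two are new.

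## 3 CONSUMER EXPERIENCE AND LEARNING THEORY

### 3.1 Data, Costs, and Errors

There are $N$ consumers. Each independently belongs to group $g\in\{A,B\}$ with probability $\mu_g$, where $\mu_A>\mu_B>0$. Both groups have Bayes error $\eta\in(0,1/2)$, and we put $\sigma^2=\eta(1-\eta)$.

We write excess errors as $\varepsilon_g=\chi z_g$, where $\chi$ is a small scale. Before groups are drawn, each firm privately chooses $z=(z_A,z_B)\in(0,\infty)^2$, subject to

$$p_g:=\eta+\chi z_g\le1/2,$$

and pays $c(z)$. The function $c$ is positive, convex, continuously differentiable and nonincreasing, and it tends to infinity as $\min_g z_g\to0$. The *separable model* of [6] is $c(z)=\sum_g\gamma_gz_g^{-q}$, with money measured in units of $\chi^{-q}$.

Define the marginal cost of accuracy per head, and its ratio across groups, by

$$w_g(z)=-\frac{1}{\mu_g}\frac{\partial c}{\partial z_g}(z),\qquad \Lambda(z)=\frac{w_B(z)}{w_A(z)}.$$

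A firm that minimizes average error for its budget has $w_A=w_B$. In the separable model, $\Lambda=(r_Mz_A/z_B)^{q+1}$.

Consumers then pose queries, one at a time. The firm addressed either uses its model, which errs independently with probability $p_g$, or privately *guesses*, which errs with probability $1/2$. The *outcome* is 1 for a wrong answer and 0 for a right one. Firms know each consumer's group and see past outcomes. A firm is *honest* if it always uses its model. When $p_g=1/2$, we identify the two actions.

### 3.2 Models of Markets and Regulators

**Definition 3.1 (Institution).** An *institution* specifies a schedule of queries, with at most $n$ per consumer in total, and a revenue $R_i\in[0,S]$ for each firm $i$ as a function of all outcomes. It is *monotone* if changing one of firm $i$'s answers from right to wrong never increases $R_i$.

Firms maximize expected revenue minus cost. The institution may depend on every parameter of the model, but it observes neither groups nor data purchases. Randomized payments are covered by taking expectations.

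Consumer choice fits this definition. A consumer's record lists the answers that each firm would give her, and her purchases depend on the answers she sees and on what others report. For example, a consumer who stays with one of two firms until it errs and then switches, as in [6, Appendix B.2], gives a monotone institution over any finite horizon. Refunds, fines per complaint, and caps on individual error counts are also monotone.

We study sequences of markets in which $\mu,\eta,c$ are fixed, $N\to\infty$ and $S\ge1$. With $L=\log(NS)$, we assume throughout that

$$\chi L\to0,\qquad \frac{\chi\sqrt{2nL}}{\sigma}\to\theta\in[0,\infty).$$

The first condition holds, for example, when $1/\chi$ grows like a power of $N$ and $S$ is at most polynomial. The parameter $\theta$ measures the length of individual records. We write $o_P$ and $O_P$ for bounds in probability.

**Definition 3.2 (Sustaining and enforcing).** A sequence of institutions *sustains* $z$ if it has equilibria in which every firm's choice is almost surely within $o(1)$ of $z$. It *enforces* $z$ if Nash equilibria exist, all of them have this property, and in all of them each firm's realized error rate on group $g$ is $\eta+\chi(z_g+o_P(1))$.

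Our negative results rule out sustaining a target. Our positive results enforce it.

## 4 MONOPOLY

In this section we give the institution two additional powers. It may schedule queries adaptively, and it may exchange messages with the firm. In particular, it may demand a report of every consumer's group.

**Theorem 4.1 (Monopoly Inequality).** *Suppose institutions with one firm sustain $z$, and $\delta=z_B-z_A\ge0$. Then*

$$w_B(z)\le(1+\theta\delta)e^{\theta\delta}\,w_A(z).$$

**Corollary 4.2.** *In the separable model with $\gamma_B\ge\gamma_A$, every $z$ sustained with one firm has $\delta>0$ and*

$$\frac{z_B}{z_A}\ge\frac{r_M}{\big((1+\theta\delta)e^{\theta\delta}\big)^{1/(q+1)}}.$$

*In particular, no regulation improves on (1) if $n=o(1/(\chi^2L))$.*

These bounds concern the models that the firm builds. A firm could also narrow the visible gap by guessing on majority queries, but that would do nothing for the minority.

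Both statements follow from a simulation lemma. The firm buys a worse minority model and a slightly better majority model. It then spends the spare majority accuracy on well-timed guesses, which cancel the statistical trace that the minority would leave.

**Lemma 4.3 (Forgery).** *Let $z,z'$ be feasible, with $z'_A\le\min_g z_g$ and $z'_B>\max_g z_g$. For $\ell>0$, put*

$$v=\max_g p_g(1-p_g),\qquad D=\sqrt{2nv\ell}+\ell,\qquad \tau=\chi D/\sigma^2.$$

*Suppose that*

$$\sum_{h\in\{A,B\}}\mu_h(z_h-z'_A)e^{\tau z_h}\ \ge\ \mu_B(z'_B-z'_A)e^{\tau z'_B}. \tag{2}$$

*Then for every strategy using $z$ there is a strategy using $z'$ such that, under every institution, the two transcripts are within total variation distance $Ne^{-\ell}$.*

*Proof.* Write $p'_g=\eta+\chi z'_g$ and $\rho_h=(z_h-z'_A)/(z'_B-z'_A)\in[0,1)$. Then

$$\rho_hp'_B+(1-\rho_h)p'_A=p_h. \tag{3}$$

By (2), we can choose $\kappa_h\in[0,\rho_he^{-\tau(z'_B-z_h)}]$ with $\sum_h\mu_h\kappa_h=\mu_B$. Consider the joint law of $(g,h)$ with $\Pr[h]=\mu_h$ and $\Pr[g=B\mid h]=\kappa_h$. Both marginals are $\mu$. Independently for each consumer, the firm draws a *false label* $h$ from this law, conditionally on her true group $g$.

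We next simulate calls to a model with error $p_h$ for this consumer. Let $y$ be the outcomes of the simulated calls so far, with $j$ errors in $t$ calls, and let

$$G(y)=\left(\frac{p'_B}{p_h}\right)^{j}\left(\frac{1-p'_B}{1-p_h}\right)^{t-j}.$$

Call $y$ *ordinary* if $j-tp_h\le D$. Since $p(1-p)\ge\sigma^2$ on $[\eta,1/2]$,

$$\lambda:=\operatorname{logit}p'_B-\operatorname{logit}p_h\le\chi(z'_B-z_h)/\sigma^2.$$

Hence every ordinary $y$ satisfies

$$\log G(y)=\lambda(j-tp_h)-t\,\mathrm{KL}(p_h\|p'_B)\le\tau(z'_B-z_h),$$

and so $\beta(y):=\kappa_hG(y)\le\rho_h$. Define $a(y)$ by

$$\beta(y)p'_B+(1-\beta(y))a(y)=p_h. \tag{4}$$

Comparing with (3) gives $a(y)\in[p'_A,p_h]$.

If $g=B$, the firm answers with its minority model. If $g=A$, it mixes its majority model with guesses so as to err with probability $a(y)$. Once a history fails to be ordinary, it serves that consumer honestly.

We claim that, given $h$, each history whose proper prefixes are all ordinary has the probability it would have under independent Bernoulli$(p_h)$ outcomes. Suppose this holds for $y$, and $y$ is itself ordinary. Bayes' rule gives $\Pr[g=B\mid h,y]=\kappa_hG(y)=\beta(y)$. By (4), the next call errs with probability exactly $p_h$. The claim follows by induction.

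The law of the false label and $n$ simulated outcomes therefore agrees with that of a true label and $n$ model outcomes under $z$, except on sequences with a non-ordinary prefix. The maximal Bernstein inequality [7] says that the partial sums of $n$ independent centered variables, each at most 1 and of variance at most $v$, ever exceed $D$ with probability at most

$$\exp\!\left(-\frac{D^2}{2(nv+D/3)}\right)\le e^{-\ell}.$$

Over all consumers, the two laws are thus within $Ne^{-\ell}$.

Finally, run the original strategy with false labels in place of groups and simulated calls in place of model calls. In both experiments, the transcript is the same function of the labels, the streams of call outcomes, and independent randomness. Applying this function cannot increase total variation distance. □

*Proof of Theorem 4.1.* Call $z'$ a *cheap forgery* of $z$ if $z'_A<\min_gz_g$, $z'_B>\max_gz_g$, $c(z')<c(z)$, and (2) holds strictly at $\tau=\theta$.

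A sustained $z$ has no cheap forgery. To see this, take $\ell=(1+\alpha)L$ in Lemma 4.3. Since $v\to\sigma^2$ and $\chi L\to0$, we have $\tau\to\theta\sqrt{1+\alpha}$. For small fixed $\alpha>0$, condition (2) then holds at the equilibrium choices for all large $N$. Switching to $z'$ saves $c(z)-c(z')-o(1)$ and loses at most $SNe^{-\ell}=(NS)^{-\alpha}=o(1)$ in revenue. This contradicts optimality.

Now suppose that the theorem's inequality fails. Choose $a,b>0$ with

$$\mu_Aa>(1+\theta\delta)e^{\theta\delta}\mu_Bb,\qquad w_A\mu_Aa<w_B\mu_Bb,$$

and let $z'=(z_A-ta,\ z_B+tb)$. At $t=0$ and $\tau=\theta$, the two sides of (2) are equal. Their difference has derivative

$$\mu_Aa\,e^{\theta z_A}-\mu_Bb(1+\theta\delta)e^{\theta z_B}>0.$$

The cost has derivative $w_A\mu_Aa-w_B\mu_Bb<0$. Small $t>0$ therefore gives a cheap forgery. □

*Proof of Corollary 4.2.* If $\delta=0$, then $\Lambda=r_M^{q+1}>1$, contradicting Theorem 4.1. If $\delta<0$, the swapped point $z'=(z_B,z_A)$ costs no more than $z$, because $\gamma_B\ge\gamma_A$. It satisfies (2) strictly, because $\mu_A>\mu_B$. Raising its second coordinate slightly and lowering its first by much less gives a cheap forgery. So $\delta>0$, and the bound is Theorem 4.1 with $\Lambda=(r_Mz_A/z_B)^{q+1}$. □

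## 5 COMPETITION

We now allow any number of firms and any monotone institution. Against honest rivals, guessing never helps a firm in such an institution, so we study equilibria with honest service. Data choices may be mixed or correlated. The argument does not use the firms' ability to guess or to observe outcomes.

**Theorem 5.1 (Inequality Under Any Monotone Demand).** *Consider honest equilibria of monotone institutions. Suppose all firms' choices lie in a fixed compact subset of $(0,\infty)^2$ and satisfy $|z_B-z_A|\le\delta$. Then, almost surely, every firm's choice satisfies*

$$w_B\le e^{\theta\delta}w_A+o(1),\qquad w_A\le e^{\theta\delta}w_B+o(1).$$

*In the separable model with $\theta=0$, every firm therefore has $\varepsilon_B/\varepsilon_A\to r_M$.*

Thus (1) does not depend on linear demand. With short records, a monotone market can change how much data a firm buys, but not how the firm divides it between groups. The other ratios obtained in [6], under proportional and tolerant demand, cannot arise from monotone reactions to short, noisy records.

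The theorem follows from a comparison of marginal incentives. Let $f$ map at most $n$ bits to $[0,S]$ and be nonincreasing in the coordinates $t\in I$. For a product law $P$, define

$$J_f(P)=\sum_{t\in I}\mathbb E_P\big[f(X^{t\to0})-f(X^{t\to1})\big],$$

where $X^{t\to b}$ is $X$ with coordinate $t$ set to $b$.

**Lemma 5.2.** *Fix $M$ and $x>\theta\delta$. Let $P,Q$ be product laws whose means lie in $[\eta,\eta+M\chi]$ and differ by at most $\chi\delta$ in each coordinate. Uniformly in $f,I,P,Q$,*

$$J_f(Q)\le e^{x}J_f(P)+o\big(1/(N\chi)\big).$$

*Proof.* Let $G=dQ/dP$ and $s=2L/x$. Pointwise, $G\le e^x+e^{-2L}G^{1+s}$. The differences defining $J_f$ are nonnegative, so

$$J_f(Q)\le e^xJ_f(P)+e^{-2L}\,\mathbb E_P[G^{1+s}]\,J_f(\tilde P), \tag{5}$$

where $\tilde P$ is the probability law proportional to $G^{1+s}P$.

Let $\lambda_t$ be the difference of log-odds between $Q$ and $P$ in coordinate $t$, so that $|\lambda_t|\le\chi\delta/\sigma^2$. Then $\tilde P$ is the product law obtained by shifting the log-odds of $P$ by $(1+s)\lambda_t$. Since $s\chi\to0$, its means $\tilde p_t$ tend to $\eta$ uniformly.

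Let $\psi_t$ be the log moment generating function of $X_t$ under $P$. Between $0$ and $(1+s)\lambda_t$, its second derivative is $\sigma^2+o(1)$. Therefore

$$\begin{aligned}\log\mathbb E_P[G^{1+s}]&=\sum_t\big[\psi_t((1+s)\lambda_t)-(1+s)\psi_t(\lambda_t)\big]\\&\le(1+o(1))\frac{s(1+s)n\chi^2\delta^2}{2\sigma^2}=\left(\frac{\theta^2\delta^2}{x^2}+o(1)\right)L,\end{aligned}$$

which is at most $L$ for large $N$. By Cauchy–Schwarz, again for large $N$,

$$J_f(\tilde P)=-\operatorname{Cov}_{\tilde P}\left(f,\ \sum_{t\in I}\frac{X_t}{\tilde p_t(1-\tilde p_t)}\right)\le\frac{S\sqrt n}{\sigma}.$$

The last term of (5) is thus at most $\sqrt n/(\sigma N)$. This is $o(1/(N\chi))$, because $\chi\sqrt n=O(L^{-1/2})$. □

*Proof of Theorem 5.1.* Fix a firm $i$ and a profile of data choices. Consumers' records are independent, and consumer $u$'s record has law $\sum_g\mu_gP_{u,g}$ for product laws $P_{u,g}$. Let $f_u$ be firm $i$'s expected revenue as a function of this record. It is nonincreasing in the set $I$ of coordinates answered by firm $i$. The product rule gives

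$$-\frac{\partial\,\mathbb E R_i}{\partial z_{g}}=\chi\mu_g\sum_uJ_{f_u}(P_{u,g}),$$

where $z$ is firm $i$'s choice. For large $N$ this choice is interior, so its first-order condition is

$$w_g(z)=\chi\sum_u\mathbb E\big[J_{f_u}(P_{u,g})\,\big|\,z\big],$$

with the expectation taken over the rivals' choices. Apply Lemma 5.2 to each term in both directions, and let $x\downarrow\theta\delta$. For the final claim, note that in the separable model each $w_g$ is bounded away from zero on compact sets. □

## 6 REGULATION

Throughout this section, fix a target $z^*$ with

$$\delta=z_B^*-z_A^*>0,\qquad w_B(z^*)>w_A(z^*)>0.$$

Write $c^*=c(z^*)$, $w_g=w_g(z^*)$, $\Lambda=w_B/w_A$, and $\bar z=\sum_g\mu_gz_g$ for any $z$. In the separable model, these are exactly the targets with ratio strictly between 1 and $r_M$.

### 6.1 Regulating One Firm

The constants in Theorems 4.1 and 5.1 are both attained.

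**Theorem 6.1 (Optimal Audits).** *Suppose there is one firm, $S\ge2c^*$ and $\log S=o(\log N)$.*

*(a) If $\Lambda<e^{\theta\delta}$, a sequence of monotone institutions enforces $z^*$.*

*(b) If $\Lambda<(1+\theta\delta)e^{\theta\delta}$, a sequence of institutions enforces $z^*$.*

Neither construction uses messages or adaptive scheduling. Part (a) extends to any fixed number of firms by auditing each on its own equal share of the consumers. Since $\theta\delta$ is the limit of $\Delta\sqrt{2n\log N}/\sigma$, this gives the first two rows of the table.

The audit flags consumers with unusually many errors. In case (b), it also checks how those consumers are served afterwards. Choose $\tau\in(0,\theta)$ such that

$$\text{(a)}\quad e^{\tau\delta}=\Lambda,\qquad\qquad\text{(b)}\quad e^{\tau\delta}<\Lambda<(1+\tau\delta)e^{\tau\delta}.$$

Fix $\alpha\in(\tau^2/\theta^2,1)$. In the first stage, every consumer poses $n_1=\lfloor\alpha n\rfloor$ queries. She is *flagged* if at least $k=\lceil n_1\eta+\sigma^2\tau/\chi\rceil$ answers are wrong. In the second stage, every consumer poses the remaining $n_2=n-n_1$ queries.

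**Lemma 6.2 (Flag Rates).** *Let $F(t)=\Pr[\mathrm{Bin}(n_1,\eta+\chi t)\ge k]$ and $m=NF(0)$. Then $m\ge N^{\Omega(1)}$, and $F(t)/F(0)\to e^{\tau t}$ uniformly for bounded $t\ge0$.*

We prove the lemma in Appendix A.

*Proof of Theorem 6.1.* Let $Y$ be the number of flagged consumers divided by $m$, and let

$$W=\frac1{mn_2\chi}\sum_{u\text{ flagged}}\ \sum_{t\text{ in stage two}}(X_{u,t}-\eta),$$

where $X_{u,t}$ is the outcome of $u$'s query $t$. Write $\mathbb E^*$ for expectation under honest play of $z^*$, and put $\xi=m^{-1/4}$. The tests are:

1. The overall error rate is at most $\eta+\chi(\bar z^*+\xi)$.
2. $Y\le\mathbb E^*Y+\xi$.
3. In case (b) only, $Y\ge\mathbb E^*Y-\xi$ and $W\le\mathbb E^*W+\xi$.

Revenue is $2c^*$ if all applicable tests are passed, and zero otherwise. In case (a), this institution is monotone. Optimal strategies exist, since there are finitely many pure service plans and the relevant choices of $z$ form a compact set.

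Let $y_g^*=\mu_ge^{\tau z_g^*}$. By Lemma 6.2, $\mathbb E^*Y\to\sum_gy_g^*$ and $\mathbb E^*W\to\sum_gy_g^*z_g^*$. We have $n\chi^2\asymp1/\log N$. So under honest play of $z^*$, the variances of $Y$, of $W$, and of the overall error rate divided by $\chi$ are all $O(\log N/m)=o(\xi^2)$. This strategy passes with probability $1-o(1)$. Any optimal strategy, with choice $z$, therefore satisfies

$$2c^*\Pr[\text{pass}]-c(z)\ge c^*-o(1). \tag{6}$$

In particular, $c(z)\le c^*+o(1)$ and $\Pr[\text{pass}]\ge1/2-o(1)$.

Couple this strategy with honest play of the same $z$, using one uniform random variable per query, so that it errs whenever honest play does. Test 1 then forces $z$ to remain bounded, and the cost bound keeps its coordinates away from zero. Take a subsequential limit $z^\circ=z^*+(a,b)$. Since $c(z^\circ)\le c^*$, convexity gives

$$\mu_Aa+\Lambda\mu_Bb\ge0. \tag{7}$$

We show that $a=b=0$.

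Let $Y_g$ be group $g$'s contribution to $Y$. By the coupling and Lemma 6.2, $Y_g\ge\mu_ge^{\tau z_g^\circ}-o_P(1)$. Test 2 gives $y_A^*e^{\tau a}+y_B^*e^{\tau b}\le y_A^*+y_B^*$. Because $e^t>1+t$ for $t\ne0$,

$$\mu_Aa+e^{\tau\delta}\mu_Bb<0\quad\text{unless }a=b=0. \tag{8}$$

Together with (7), this settles case (a), and also case (b) when $b\le0$.

It remains to exclude $b>0$ in case (b). Here (8) gives $a<0$. Decompose $W$ into the sum of the conditional means of its terms and a martingale. The first part is at least $\sum_gY_gz_g$. Given stage one, the martingale has variance at most $Y/(mn_2\chi^2)$, which is $o(1)$ whenever test 2 is passed. Since the audit is passed with probability bounded away from zero, a further subsequence gives numbers $y_A,y_B$ with

$$y_g\ge\mu_ge^{\tau z_g^\circ},\qquad \sum_gy_g=\sum_gy_g^*,\qquad \sum_gy_gz_g^\circ\le\sum_gy_g^*z_g^*.$$

The first two relations give $y_B\ge y_B^*(1+\tau b)$ and $y_A\le y_A^*$. The last two give $y_Aa+y_B(\delta+b)\le y_B^*\delta$. Hence

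$$y_A^*a\le y_Aa\le y_B^*\big[\delta-(1+\tau b)(\delta+b)\big]\le-y_B^*(1+\tau\delta)b.$$

Thus $\mu_Aa+(1+\tau\delta)e^{\tau\delta}\mu_Bb\le0$, which contradicts (7) and the choice of $\tau$.

We conclude that $z\to z^*$, and (6) gives $\Pr[\text{pass}]\to1$. By the coupling, the realized error rate on each group is at least $\eta+\chi(z_g^*-o_P(1))$. Test 1 supplies the matching upper bounds. □

### 6.2 Regulating Two Firms

The forgery works because one firm controls all the evidence about a consumer. A rival's later answers depend on her true group, whatever false label the first firm has given her. The regulator can exploit this without identifying anyone's group.

**Theorem 6.3 (Competition with Regulation).** *Suppose there are two firms, $S\ge3c^*$, $n\ge3$ and $n\chi^2\sqrt N\to\infty$. Then a sequence of institutions enforces $z^*$. In particular, three queries per consumer suffice if $N\chi^4\to\infty$.*

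For example, take the separable model with $\gamma_B\ge\gamma_A$, constant $S\ge3c^*$, $\chi=N^{-1/5}$ and $n=3$. No regulator can move a monopolist below $r_M$, and monotone competition as in Theorem 5.1 yields $r_M$. A regulated duopoly can be held to any ratio in $(1,r_M)$, in every equilibrium.

**The institution.** Put

$$n_0=\lfloor n/3\rfloor,\qquad \omega=\frac1{n_0\chi^2\sqrt N},\qquad \xi=\omega^{1/4},\qquad \nu=\mu_A\mu_B.$$

Then $\omega\to0$, and $\omega\ge N^{-1/2}$ for large $N$. A *block* is $n_0$ queries from one consumer to one firm. Its *score* is $(\text{error rate}-\eta)/\chi$. Given the consumer's group, an honestly answered block has mean score $z_g$ and variance at most $\omega\sqrt N$.

Split the consumers into halves $H_1,H_2$. In phase one, each $u\in H_i$ sends firm $i$ one block, with score $U_u$. After phase one has ended, each $u\in H_i$ sends the other firm two blocks, with scores $V_u,V'_u$. This is phase two.

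Over $H_i$, let $\bar U$ and $C_0$ be the empirical mean and variance of $U$. Let $C_1$ be the empirical covariance of $U$ and $V$, and $C_2$ that of $V$ and $V'$. Firm $i$ passes if

$$\bar U\le\bar z^*+\xi,\qquad C_0\le\sqrt N,\qquad |C_1|\le(\delta+\xi)\sqrt{\nu(C_2+\xi)_+}+\xi. \tag{9}$$

It receives $2c^*$ for passing. It also receives a bonus of $c^*$ times the fraction of its own phase-two answers that are right.

**Lemma 6.4.** *Nash equilibria exist, and in each of them both firms are almost surely honest in phase two.*

*Proof.* Choices costing more than $c^*+S$ are dominated. The remaining pure strategies consist of a point in a compact set and one of finitely many service plans, and payoffs are continuous. Such a game has a mixed equilibrium [10].

Every assignment of groups and every history of outcomes has positive probability under every strategy profile. So if a firm is almost surely honest at some query, almost every pure strategy it plays is honest there after every history.

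Now argue backwards through phase two. Suppose both firms are honest after query $t$, but its recipient guesses at $t$ with positive probability. Let it use its model there instead. The rival remains honest afterwards. The deviator's tests involve only its own phase-one answers and the rival's phase-two answers, so its probability of passing is unchanged. Its bonus strictly increases, a contradiction. □

*Proof of Theorem 6.3.* Fix firm $i$. Let $d$ be the rival's gap $z_B-z_A$, which may be random and large. Let $u_g$ be the average of $U$ over the members of group $g$ in $H_i$. Let $\hat\nu=\nu+O_P(N^{-1/2})$ be the product of the empirical group shares. The estimates below are uniform over firm $i$'s strategies.

Condition on the strategies, the groups and phase one. By Lemma 6.4, $C_1$ has mean $\hat\nu(u_B-u_A)d$ and variance at most $\omega\sqrt N\,C_0/|H_i|$. Therefore

$$C_1=\hat\nu(u_B-u_A)d+O_P(\sqrt\omega)\quad\text{on the event }C_0\le\sqrt N. \tag{10}$$

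Each of $V,V'$ is a group mean plus independent centered noise of variance at most $\omega\sqrt N$. Expanding their empirical covariance gives

$$C_2=\nu d^2+O_P\big(\omega(1+d^2)\big). \tag{11}$$

Coupling with honest service, as before, gives

$$u_g\ge z_g-O_P(\omega), \tag{12}$$

with $u_g=z_g+O_P(\omega)$ if firm $i$ is honest.

Suppose first that firm $i$ plays $z^*$ honestly. It passes the first test in (9) with probability $1-o(1)$. The same holds for the second by Markov's inequality, since $\mathbb EC_0=o(\sqrt N)$. For the third, (10) gives

$$|C_1|\le\nu\big(\delta+O_P(\omega)\big)|d|+O_P(\sqrt\omega),$$

while (11) makes the right side of that test at least $\nu(\delta+\xi)(1-O_P(\omega))|d|+\xi$ with probability $1-o(1)$. As $\xi\gg\sqrt\omega$, the firm passes with probability $1-o(1)$, whatever $d$ is. Its expected bonus is within $O(\chi)$ of the largest possible. Every best response therefore satisfies (6).

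Now consider the affine function

$$\Phi(z)=\sum_g\mu_gw_g(z_g-z_g^*)=\bar w\,(\bar z-\bar z^*)+\nu(w_B-w_A)(z_B-z_A-\delta), \tag{13}$$

where $\bar w=\sum_g\mu_gw_g$. Both coefficients on the right are positive. For a best response, convexity and (6) give $\Phi(z)\ge c^*-c(z)\ge-o(1)$. It passes with probability at least $1/2-o(1)$, so the first test and (12) give $\bar z\le\bar z^*+o(1)$. By (13), $z_B-z_A\ge\delta-o(1)$.

This conclusion applies to the rival too, so $d\ge\delta-o(1)$ almost surely. Divide the third test by $\hat\nu d$ and use (10)–(12). On the passing event, apart from an event of probability $o(1)$,

$$u_B-u_A\le\delta+o(1),\qquad \bar u\le\bar z^*+o(1),\qquad u_g\ge z_g-o(1).$$

Both terms on the right of (13) are then at most $o(1)$ at $u$. Their sum satisfies $\Phi(u)\ge\Phi(z)-o(1)\ge-o(1)$. Hence both terms tend to zero, and $u\to z^*$. Now $z_g\le z_g^*+o(1)$ for both groups and $\Phi(z)\ge-o(1)$, so $z\to z^*$.

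By (6), the firm passes with probability $1-o(1)$. Its realized error rates are therefore as required in phase one. They are as required in phase two by Lemma 6.4. □

The same argument shows that honest play of $z^*$ by both firms is an equilibrium up to $o(1)$ in profit. No institution achieves even this with records of smaller order.

**Proposition 6.5.** *Suppose $S=O(1)$ and $n\chi^2\sqrt N\to0$. Under any institution with any number of firms, if all firms serve honestly with choices within $o(1)$ of $z^*$, then each has a deviation that gains $\Omega(1)$.*

*Proof.* Let one firm add $t(-\mu_B,\mu_A)$ to its choice and remain honest. Its average error is unchanged. Since $w_B>w_A$, a small fixed $t>0$ lowers its cost by $\Omega(1)$.

Let $M,M'$ be the laws of one consumer's record before and after the deviation. Let $P$ be its original law given group $A$, so that $M\ge\mu_AP$. Expand densities with respect to $P$ in the orthonormal basis of products of standardized bits. For a product law whose means differ from those of $P$ by $O(\chi)$, the coefficient of a set of $j$ bits is at most $(C\chi)^j$ in absolute value, for a constant $C$. The same holds for mixtures of such laws.

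The coefficients of $M$ and $M'$ agree for $j\le1$, because their coordinate means agree. Bounding relative entropy by chi-square divergence and using Parseval's identity,

$$\mathrm{KL}(M'\|M)\le\frac1{\mu_A}\,\mathbb E_P\!\left[\left(\frac{dM'}{dP}-\frac{dM}{dP}\right)^{2}\right]\le\frac4{\mu_A}\sum_{j\ge2}\binom nj(C\chi)^{2j}=O(n^2\chi^4).$$

Records are independent, so the full transcripts have relative entropy $O(Nn^2\chi^4)=o(1)$. By Pinsker's inequality, revenue changes by $o(1)$. □

## 7 DISCUSSION

When groups are unobserved and individual records are short, the monopoly ratio of [6] survives both classical remedies taken separately. A monotone market values a minority consumer's accuracy just as it values anyone else's. A regulator can try to do more, but a monopolist can manufacture the evidence that it asks for. An independent second firm supplies evidence that the first cannot manufacture. This gives a reason to preserve competition even where consumer choice does nothing to reduce inequality.

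The assumptions mark the limits of these conclusions. We take the groups to share a positive Bayes error, mistakes to be independent given the group, and demographic proxies to be unavailable. Different Bayes errors or informative proxies would give the institution more to work with. Theorem 4.1 uses the firm's access to past outcomes, so it does not cover non-monotone audits that withhold feedback. Theorem 5.1 needs no feedback, but it concerns honest firms whose excess errors have the same order. Our audits use knowledge of the Bayes error, the group shares and the costs, and Theorem 6.3 assumes that the firms do not collude. Whether the advantage of a second firm survives without this knowledge, or under limited collusion, remains open.

## A OMITTED PROOF FROM SECTION 6.1

*Proof of Lemma 6.2.* Put $D=k-n_1\eta\sim\sigma^2\tau/\chi$. Since $n_1\sim\alpha\theta^2\sigma^2/(2\chi^2\log N)$, we have

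$$D/\sqrt{n_1}\to\infty,\qquad D/n_1\asymp\chi\log N\to0.$$

Under these two conditions, the moderate deviation theorem [3, Theorem 3.7.1] states that

$$\log\Pr[\mathrm{Bin}(n_1,\eta)\ge n_1\eta+D]\sim-\frac{D^2}{2n_1\sigma^2}.$$

Hence $F(0)=N^{-\tau^2/(\alpha\theta^2)+o(1)}$. The choice of $\alpha$ gives $m\ge N^{\Omega(1)}$.

Let $Z$ have the law of $\mathrm{Bin}(n_1,\eta)-k$ conditioned on being nonnegative, and put $\lambda=\operatorname{logit}(\eta+\chi t)-\operatorname{logit}\eta$. Changing measure gives

$$\frac{F(t)}{F(0)}=\exp\big(\lambda D-n_1\mathrm{KL}(\eta\|\eta+\chi t)\big)\,\mathbb Ee^{\lambda Z}.$$

Uniformly for bounded $t$, we have $\lambda D\to\tau t$ and $n_1\mathrm{KL}(\eta\|\eta+\chi t)=O(n\chi^2)\to0$.

For $j\ge k$, the ratio of the binomial probabilities of $j+1$ and $j$ is

$$\frac{(n_1-j)\eta}{(j+1)(1-\eta)}\le\frac{n_1\eta}{k}=1-\frac Dk.$$

Thus $\Pr[Z\ge i]\le(1-D/k)^i$. Since $D/k\asymp\chi\log N$ and $0\le\lambda=O(\chi)$, we have $\lambda=o(D/k)$. It follows that $\mathbb Ee^{\lambda Z}\to1$, uniformly for bounded $t$. □
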